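# Exact Density Estimates for Density-Based Clustering using Deterministic Projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Density-based clustering starts from the distance of each point to its $k$-th nearest neighbor. Schneider and Vlachos estimate this distance with random projections, up to a constant factor in $k$, when neighborhoods grow at most like $2^{t^{1/3}}$ with the relative radius $t$. We compute it exactly, for every $k$, without randomness and under much faster growth. For $N$ points in $\mathbb R^d$ and growth $e^{O(t^2)}$, the time is $d^{2+\varepsilon}kN\log^{O(1)}N$. For an arbitrary growth function it is $O(k(dN)^{1+\varepsilon})$. Both bounds hold on every input, and each point that satisfies the growth condition receives the exact answer.

## 1 Introduction

OPTICS [8] measures the density at a point $A$ by its *core distance* $D_k(A)$, the distance to its $k$-th nearest neighbor, where $k=minPts$. In high dimensions, finding these distances is the expensive step.

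Schneider and Vlachos [25, Theorems 5, 9 and 10] give a randomized algorithm, SOPTICS, with running time $O(dN\log^2N)$. For $k=O(\log N)$ it returns, with high probability, a value between $D_k(A)$ and $D_{c_mk}(A)$, where $c_m$ is a constant. The guarantee needs a growth condition. Let $\mathcal N(A,r)$ be the set of points within distance $r$ of $A$. We say that $A$ has *growth $g$* if

$$|\mathcal N(A,\,t\,D_k(A))|\le k\,g(t)\qquad\text{for all }t\ge1. \tag{1}$$

The condition of [25] gives $g(t)=O(2^{t^{1/3}})$, under a normalization explained in Section 7.2. Our **contributions** are the following:

- We raise the exponent of $t$ from $1/3$ to $2$, remove the restriction on $k$, make the answer exact and use no random bits. The time remains linear in $N$ up to logarithmic factors.
- We obtain exact answers deterministically for *every* growth function, in time almost linear in both $N$ and $d$.
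- If randomness is allowed, we replace $c_m$ by $1+\delta$, in time independent of $k$.

| | Growth | Estimate | Randomized | Time |
|---|---|---|---|---|
| [25] | $2^{t^{1/3}}$ | in $[D_k,D_{c_mk}]$ | yes | $dN\log^2N$ |
| Theorem 8 | $e^{O(t^2)}$ | exact | no | $d^{2+\varepsilon}kN\log^{O(1)}N$ |
| Theorem 9 | any | exact | no | $k(dN)^{1+\varepsilon}$ |
| Theorem 10 | $e^{O(t^2)}$ | in $[D_k,D_{\lceil(1+\delta)k\rceil}]$ | yes | $\delta^{-2}N(d\log N+\log^{O(1)}N)$ |

## 2 Background and Related Work

The closest analysis to that of [25] is due to Dasgupta and Sinha [12]. They bound the probability that a random projection tree misses an exact neighbor by sums of distance ratios. These sums converge only for growth below exponential.

Locality-sensitive hashing (LSH) solves the $c$-approximate near neighbor problem with exponent $1/c^2+o(1)$ [7], and it can report all points in a ball [2]. A *randomized* version of Theorem 9 follows readily from these works. The hash functions of [7] have superpolylogarithmic overhead, so they do not directly give the bound of Theorem 8. Krauthgamer, Petruschka and Petruschka [22] recently gave fast randomized decompositions with separation parameter of order $\sqrt{\log N\log\log N}$. These are the closest randomized counterpart of our partitions.

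Much less is known without randomness. The algorithm of [10] is exponential in $d$. The bounds for cover trees [9] assume bounded expansion at all radii, which forces polynomial growth. Indyk's deterministic data structure [17] needs polynomial preprocessing of high degree. Karppa et al. [20] and Alman, Chan and Williams [3] give deterministic algorithms for finding close pairs when $d$ is a small power of $N$. They are subquadratic, but far from linear. The schemes of Pagh [24], Ahle [1] and Wei [26] never miss a neighbor, but need random bits to be fast. We know of no published deterministic almost-linear algorithm even for growth $2^{t^{1/3}}$.

Several of our tools are borrowed:

- The projection lines follow Indyk's explicit embedding [18].
- The tilings combine the spherical cubes of [21, 6] with carving and reweighting as in [11].
- Choosing a hash function by counting collisions comes from deterministic dictionaries [14].
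- We use expander walks as in [5], and squaring along an expander as in [20].
- The reduction to a single radius follows [15].

The new arguments are in Section 5.

## 3 Our approach

We fix a radius and maintain a list of partitions. Every close pair should share a cell in some partition, and the cells should be small. The first requirement cannot be tested, because the close pairs are unknown. We therefore allow only choices that are safe for all close pairs. The second can be tested by counting, so we take the safe choice with the smallest cells.

There are two difficulties. First, growth $e^{t^2}$ calls for rounded cells in almost $\log N$ dimensions, and we cannot search over that many projections at once. We choose them one at a time for an auxiliary cubic grid. We then discard the grid and transfer its bound to the rounded cells by the Cauchy–Schwarz inequality (Section 5.1).

Second, trying about $d$ lines on each of about $d$ partitions costs $d^2$ per point. We avoid this by intersecting the partitions with each other. One expander protects the close pairs, and a second supplies a short list of choices (Section 5.2).

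### 3.1 Preliminaries

The input $\mathcal P$ consists of $N$ distinct points of $\mathbb R^d$, and $1\le k<N$. Euclidean distance is written $D(A,B)$. The set $\mathcal N(A,r)$ contains $A$, whereas $D_k(A)$ counts only other points. Logarithms are to base 2, and *whp* means with probability $1-N^{-C}$ for any chosen constant $C$.

We use the real RAM with rounding to integers and to powers of two. Hidden constants, including exponents of logarithms, may depend on $\varepsilon$ and on the growth function.

The following standard fact is obtained from even powers of the Margulis–Gabber–Galil graph [16, Theorem 8.2].

**Theorem 1** *Let $V$ be a power of four and $0<\lambda\le1/2$. There are $\Delta\le\lambda^{-c_0}$ permutations of $[V]$ whose average matrix $X$ is symmetric and has norm at most $\lambda$ on the vectors orthogonal to $\mathbf 1$. Here $c_0$ is an absolute constant, $\Delta$ is a power of four, and each permutation can be evaluated in time $O(\log\Delta)$.*

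We call these permutations a *$\lambda$-expander*. For sets $E,E'\subseteq[V]$ of densities $\mu,\mu'$, the norm bound gives

$$\left|\mathbf 1_E^{\top}X\mathbf 1_{E'}/V-\mu\mu'\right|\le\lambda\sqrt{\mu\mu'}. \tag{2}$$

In particular, the elements with no neighbor in $E$ have density at most $\lambda^2/\mu$.

## 4 Pre-process: Data Partitioning

In place of random lines we use one fixed list.

**Theorem 2** *For every $\varepsilon>0$ there is $\gamma\in(0,1]$ such that, for every $d$, there are $M=O(d^{1+\varepsilon})$ linear forms $u_i$ on $\mathbb R^d$, $i\in\mathbb Z_M$, with the following properties for every $v\in\mathbb R^d$:*

*i) The average of $u_i(v)^2$ is at most $\|v\|^2$.*

*ii) At least $3/4$ of the forms satisfy $|u_i(v)|\ge\gamma\|v\|$.*

*The number $M$ is a power of four, and all values $u_i(v)$ can be computed deterministically in total time $O(d^{1+\varepsilon})$.*

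After projecting onto $m$ lines we cut $\mathbb Z^m$ into tiles. The tiles are expensive to construct, but $m$ will be small enough to tabulate them.

**Theorem 3** *Let $m\ge2$, $w=\lceil500\sqrt m\rceil$ and $T\ge32m\log(4w)$. In deterministic time $T^{O(1)}m^{O(m)}$ one can construct partitions $\Pi_1,\dots,\Pi_T$ of $\mathbb Z^m$ into tiles such that:*

*i) Each tile lies in a box with $2w-1$ integers per side.*

*ii) Any two points at distance at most $4\sqrt m$ share a tile in at least $7/8$ of the partitions.*

*iii) The tile of a given point in a given partition can be found in time $O(m)$.*

Both theorems are proved in the appendix.

Now let $\mathcal S$ be a set of at most $n$ points. A *table* is a partition of $\mathcal S$ into cells. To *refine* it by a function is to split each cell according to the values of that function.

For a list of tables, let $\mu(A,B)$ be the fraction of tables in which $A$ and $B$ share a cell. The *load* of the list is

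$$\Lambda=\sum_{A,B\in\mathcal S}\mu(A,B),$$

summed over ordered pairs, including $A=B$. Equivalently, it is the average over the tables of the sum of the squared cell sizes.

The procedure `Select` receives a current list, some alternative lists called *options*, and numbers $\theta$ and $K$. Let $\bar\mu$ be the average of $\mu$ over the options. The procedure simultaneously deletes from $\mathcal S$ all points $A$ with

$$\sum_B\bar\mu(A,B)>\theta\sum_B\mu(A,B)+K. \tag{3}$$

It then returns the option of least load on the remaining points. Both sums in (3) are averages of cell sizes. The time is therefore linear in the total size of the lists, apart from sorting.

**Theorem 4** *The option returned by `Select` has load at most $\theta\Lambda+nK$. Moreover, suppose $\bar\mu(A,B)\le\theta\mu(A,B)$ whenever $D(A,B)>t$. Then no point with at most $K$ points of $\mathcal S$ within distance $t$ is deleted.*

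*Proof* Sum the negation of (3) over the remaining points. This bounds the average load of the options by $\theta\Lambda+nK$. For the second claim, the points within distance $t$ contribute at most $K$ to the left side of (3). The others contribute at most $\theta\sum_B\mu(A,B)$. □

## 5 Neighborhood

Let $\mathcal S$ have $n\le N$ points. A pair is *close* if its distance is at most 1. Given $G:[1,\infty)\to[1,\infty]$, a point is *$G$-sparse* if, for all $t\ge1$, at most $G(t)$ points of $\mathcal S$ lie within distance $t$ of it.

A *pair finder for $G$* is a deterministic algorithm that reports only close pairs, and reports every close pair of two $G$-sparse points.

### 5.1 Gaussian Growth

Let $G(t)=ke^{at^2}$ for a constant $a\ge1$. With $w=\lceil500\sqrt m\rceil$, put $K_m=G(2w/\gamma)$. Since $w^2=O(m)$, there is an integer constant $b$ with

$$2^{m+1}K_m\le k\,2^{bm}\qquad\text{for all }m\ge2. \tag{4}$$

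Choose $m_0=\Theta(\log N/\log\log N)$ with $m_0\ge2$. Let $T=O(\log N)$ be a power of four large enough for Theorem 3 with $m=m_0$. If the constant in $m_0$ is small, the tilings for all $2\le m\le m_0$ take time $O(N)$ to construct. They are built once and shared by all calls.

Each table carries a *label* $(i,y)\in\mathbb Z_M\times[T]$. Let $\pi_1,\dots,\pi_\Delta$ be a $1/4$-expander on the labels. A point deleted by `Select` is removed from all tables.

**Algorithm 1** ClosePairs(points $\mathcal S$)

1. Create one table with a single cell for each label. Set $j:=\lceil\log N\rceil$.
2. While $m:=\min(m_0,\lfloor j/(b+1)\rfloor)$ is at least 2, perform a round:
   - (a) Copy the list of tables into a scratch list.
   - (b) For $l=1,\dots,m$, form $M$ options. Option $s\in\mathbb Z_M$ refines each scratch table with label $(i,y)$ by $\lfloor u_{i+s}(A)/(2w)\rfloor$. Run `Select` with $\theta=1/4$ and $K=K_m$. Call the chosen shift $s_l$, and make its option the scratch list.
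   - (c) Discard the scratch list. Refine each original table with label $(i,y)$ by the tile of $\Pi_y$ containing $(\lfloor u_{i+s_1}(A)\rfloor,\dots,\lfloor u_{i+s_m}(A)\rfloor)$.
   - (d) Replace each table, with label $z$ say, by $\Delta$ copies labeled $\pi_1(z),\dots,\pi_\Delta(z)$.
   - (e) Set $j:=j-m+1$.
3. Test all pairs that share a cell in some table, and report the close ones.

A close pair may well be cut in every scratch table. This does no harm, because those tables serve only to choose the lines.

**Theorem 5** *For fixed $a$ and $\varepsilon>0$, Algorithm 1 is a pair finder for $G(t)=ke^{at^2}$. Given the tilings, it runs in time $d^{2+\varepsilon}kn\log^{O(1)}N$.*

*Proof* We use Theorem 2 with $\varepsilon/2$.

*Sparse points are kept.* Let $D(A,B)>2w/\gamma$. For each $i$, at least $3/4$ of the shifts $s$ give $|u_{i+s}(A-B)|>2w$, and these shifts separate the pair in step (b). Hence $\bar\mu(A,B)\le\mu(A,B)/4$. By Theorem 4, no $G$-sparse point is deleted.

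*Close pairs are kept.* Fix a close pair $A,B$ of $G$-sparse points. Call a label *alive* if the pair shares a cell in some table with that label. We claim that at least half of the labels are alive before and after every round. Initially all are.

Whatever shifts are chosen, Theorem 2 gives

$$\frac1M\sum_{i}\sum_{l=1}^m u_{i+s_l}(A-B)^2\le m.$$

So for at least $8/9$ of the indices $i$, the two projected points are within distance $3\sqrt m$. After rounding they are within distance $4\sqrt m$. For each such $i$, they share a tile of $\Pi_y$ for at least $7/8$ of the indices $y$.

The function used in step (c) depends only on the label. That step therefore kills at most a fraction $1/9+1/8<1/4$ of all labels, and at least $1/4$ stay alive. By (2), at most a fraction $(1/4)^2/(1/4)=1/4$ are not alive after step (d). This proves the claim, so the pair is reported.

*The load becomes small.* We show that $\Lambda\le nk2^j$ between rounds. Initially $\Lambda=n^2$, so this holds. By Theorem 4, the scratch list after step (b) has load at most $4^{-m}\Lambda+\frac43nK_m$.

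Let $C$ be a cell produced by step (c). It lies in one old cell, and its rounded projections lie in one tile. We have $\lfloor x/(2w)\rfloor=\lfloor\lfloor x\rfloor/(2w)\rfloor$. By Theorem 3(i), each of the $m$ functions used in step (b) thus takes at most two values on $C$. So $C$ meets at most $2^m$ cells $C'$ of the corresponding scratch table. The Cauchy–Schwarz inequality gives

$$\sum_C|C|^2\le2^m\sum_{C,C'}|C\cap C'|^2\le2^m\sum_{C'}|C'|^2.$$

Step (d) does not change the load. By (4) and $bm\le j-m$, the new load is at most

$$2^{-m}\Lambda+2^{m+1}nK_m\le nk2^{j-m}+nk2^{bm}\le nk2^{j-m+1}.$$

At the end $j<2(b+1)$, so the final load is $O(nk)$.

*Time.* A round lowers $j$ by at least $m/2$. Hence there are $O(\log\log N)$ rounds with $m=m_0$. Every other round multiplies $j$ by at most $1-1/(4b+4)$, so there are $O(\log\log N)$ of those as well. The number of tables is therefore at most

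$$MT\Delta^{O(\log\log N)}=M\log^{O(1)}N.$$

Each call of `Select` tries $M$ refinements of each table, at cost $O(n\log N)$ each. Step 3 costs $O(dnk)$ per table on average. Since $M=O(d^{1+\varepsilon/2})$, the bound follows. □

### 5.2 Arbitrary Growth

The second pair finder needs a bound at one radius only, and is almost linear in $d$.

**Theorem 6** *For every $\varepsilon>0$ there is $c'\ge1$ with the following property. Let $K\ge1$, and let $G(t)=K$ for $t\le c'$ and $G(t)=\infty$ otherwise. There is a pair finder for $G$ with running time $O(Kn\,d\,(dN)^{\varepsilon})$.*

*Proof* Let $\eta\in(0,1)$ be a small constant, and use Theorem 2 with $\eta$. Put $R=\lceil1/\eta\rceil$. Let $W\ge16$ be a power of four with $(1-4/W)^{2^R}\ge1/2$. Put $c'=W/\gamma$, and call a pair *far* if its distance exceeds $c'$. All lists below have lengths that are powers of four.

*First list.* Take the $MW$ tables given by $\lfloor(u_i(A)+z)/W\rfloor$, for $z=0,\dots,W-1$. For fixed $i$, a pair is separated by at most $|u_i(A-B)|+1$ values of $z$. By Theorem 2, close pairs have $\mu\ge1-2/W$ and far pairs have $\mu\le1/4$.

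*Second list.* Let $\ell\ge2$ be even with $2N^\eta\le2^\ell\le8N^\eta$. Put a $1/4$-expander $X$ on the first list. For each walk with $\ell$ steps, take the common refinement of the tables that it visits.

Fix a pair, and let $E$ be the set of tables of the first list in which it shares a cell. Let $X_E$ be the restriction of $X$ to $E\times E$. The new value of $\mu$ for the pair is $\mathbf 1^\top X_E^{\ell}\mathbf 1/(MW)$.

For a far pair $\|X_E\|\le1/4+1/4$, so this value is at most $q:=2^{-\ell}$. For a close pair $\mathbf 1^\top X_E\mathbf 1/|E|\ge1-4/W$. As $\ell$ is even, Jensen's inequality over the eigenvalues of $X_E$ shows that the value is at least $p_0:=(1-4/W)^{\ell+1}$.

*Squaring.* Suppose that the current list $(\tau_i)$ has $\mu\ge p$ for close pairs and $\mu\le q$ for far pairs. On its index set take a $(p/2)$-expander $(\sigma_h)$ and a $q$-expander $(\pi_s)$. Option $s$ consists of the common refinements of $\tau_i$ and $\tau_{\pi_s(\sigma_h(i))}$, for all $i$ and $h$.

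Let $E$, of density $\mu$, be the set of current tables in which a given pair shares a cell.

- For a close pair, apply (2) to the expander $(\sigma_h)$ and the sets $E$ and $\pi_s^{-1}(E)$. In *every* option the new value is at least $\mu^2-p\mu/2\ge p^2/2$.
- For a far pair, the new value is at most $\mu\le q$ in every option. The product of the two expander matrices has norm at most $q$ on the vectors orthogonal to $\mathbf 1$, so it also satisfies (2). Hence $\bar\mu\le\mu^2+q\mu\le2q\mu$.

We run `Select` with $\theta=2q\le\min(N^{-\eta},1/2)$ and the given $K$. It deletes no $G$-sparse point. We square $R$ times in this way, with $p_{j+1}=p_j^2/2$. By Theorem 4, the final load is at most $\theta^Rn^2+2nK\le3nK$. By the choice of $W$,

$$p_R/2=(p_0/2)^{2^R}\ge2^{-2^R-\ell-1}=\Omega(N^{-\eta}).$$

*Reporting and time.* The squarings multiply the length of the list by at most $\prod_{j<R}(2/p_j)^{c_0}\le(2/p_R)^{c_0}$. So every list has $O(MN^{C\eta})$ tables and every squaring has $O(N^{C\eta})$ options, where $C$ is an absolute constant.

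We write down the pairs in all final cells, at most $3nK$ per table on average, and sort them to obtain their values $\mu$. Only pairs with $\mu\ge p_R$ can be close. There are at most $3nK/p_R$ of these, and we test each in time $O(d)$.

The total time is $O(Kn\,d^{1+\eta}N^{2C\eta}\log(dN))$. Taking $\eta$ small enough proves the theorem. □

## 6 Density Estimate

Core distances can differ by arbitrary factors. We now arrange the calls of a pair finder so that their total size is $O(N\log(dN))$.

Sort the points along each coordinate, and call the interval between two consecutive values a *gap*. Let $U(A,B)$ be the length of the longest gap, in any coordinate, that lies between $A$ and $B$. With $\Gamma=dN$,

$$U(A,B)\le D(A,B)\le\Gamma\,U(A,B). \tag{5}$$

Start with the single class $\mathcal P$, and cut the classes at the gaps in order of decreasing length. Recording each proper split gives a binary tree with leaf set $\mathcal P$. The *height* of an inner node is the length of its gap, and leaves have height 0. Then $U(A,B)$ is the height of the lowest common ancestor of $A$ and $B$.

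Each gap splits an interval of one sorted list, and we process it by moving only the points in the shorter part. A point moves at most $\log N$ times per coordinate, so the tree takes time $O(dN\log N)$.

A *scale* is a power of two $r$. Its *groups* are the maximal nodes of height at most $r/\Gamma$. They partition $\mathcal P$ into sets of diameter at most $r$. A group is *active* if it has a parent of height at most $r$. We fix one representative point in every node.

**Algorithm 2** CoreDistances(points $\mathcal P$, $k$, pair finder for $G$)

1. For each scale $r$ with an active group, run the pair finder on the representatives of the active groups, with unit of length $3r$.
2. Define $\mathcal C_r(A)$ as the union of the group of $A$ and all groups reported together with it at scale $r$.
3. For each $A$, let $h(A)$ be the height of its lowest ancestor with more than $k$ leaves. Collect the points of all sets $\mathcal C_r(A)$ with $2h(A)\le r<4\Gamma h(A)$ and $|\mathcal C_r(A)|\le G(1)$.
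4. Let $\tilde D_k(A)$ be the distance to the $k$-th nearest other collected point, or $\infty$ if there is none. Return it, together with the collected points within distance $2\tilde D_k(A)$.

**Theorem 7** *Suppose that the pair finder takes time $Fn$ on $n$ points. Then Algorithm 2 takes time $O(N(F+dG(1))\log^2(dN))$, and $\tilde D_k(A)\ge D_k(A)$ for all $A$. If*

$$|\mathcal N(A,20tD_k(A))|\le G(t)\qquad\text{for all }t\ge1,$$

*then it returns exactly $D_k(A)$ and $\mathcal N(A,2D_k(A))$.*

*Proof* The parent of an active group has height in $(r/\Gamma,r]$. Each of the $2N-1$ nodes is thus active at $O(\log\Gamma)$ scales, which can be listed directly. This bounds the cost of step 1.

The sizes of the sets $\mathcal C_r(A)$ are computed once per active group from the reported pairs. In step 3, each point examines $O(\log\Gamma)$ scales. At each of them it finds its group by binary search among its ancestors, and collects at most $G(1)$ points. This gives the time bound. The collected points belong to $\mathcal P$, so $\tilde D_k(A)\ge D_k(A)$.

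Now let $A$ satisfy the hypothesis, and take the scale with $2D_k(A)\le r<4D_k(A)$. By (5), $h(A)\le D_k(A)\le\Gamma h(A)$, so $A$ examines this scale. All points of $\mathcal C_r(A)$ are within distance $5r<20D_k(A)$ of $A$. Hence this set passes the size test.

It remains to show $\mathcal N(A,r)\subseteq\mathcal C_r(A)$. Let $B\in\mathcal N(A,r)$ lie outside the group of $A$. Since $U(A,B)\le r$, both groups are active. Their representatives are within $3r$ of each other and within $2r$ of $A$.

For $t\ge1$, the points within distance $3rt$ of either representative lie in $\mathcal N(A,5rt)\subseteq\mathcal N(A,20tD_k(A))$. Both representatives are therefore $G$-sparse in the unit $3r$, and the pair is reported. □

## 7 Density-Based Clustering

### 7.1 Theoretical Analysis

We can now state the main results. The running times hold on all inputs, and the guarantee for a point depends only on its own growth.

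**Theorem 8** *Fix $a\ge1$ and $\varepsilon>0$. There is a deterministic algorithm with running time $d^{2+\varepsilon}kN\log^{O(1)}N$ that returns an upper bound on every core distance. For every point $A$ with growth $e^{at^2}$, it returns exactly $D_k(A)$ and $\mathcal N(A,2D_k(A))$.*

*Proof* Apply Theorem 7 to the pair finder of Theorem 5, with $400a$ and $\varepsilon/2$ in place of $a$ and $\varepsilon$. □

**Theorem 9** *For every $\varepsilon>0$ there are a constant $c$ and a deterministic algorithm that, given $k$ and $K$, runs in time $O(K(dN)^{1+\varepsilon})$. It returns exactly $D_k(A)$ and $\mathcal N(A,2D_k(A))$ for every $A$ with $|\mathcal N(A,cD_k(A))|\le K$.*

*In particular, for any fixed function $g$, all points with growth $g$ receive exact answers in time $O(k(dN)^{1+\varepsilon})$.*

*Proof* Apply Theorem 7 to the pair finder of Theorem 6 with $\varepsilon/2$, and put $c=20c'$. For the last statement take $K=kg(c)$. □

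Schneider and Vlachos [25, Section 7.2] propose letting the search radius of OPTICS depend on the point. We obtain such an ordering exactly.

**Corollary 1** *If all points satisfy the condition of Theorem 8, or all satisfy that of Theorem 9, then the OPTICS ordering and reachability plot with search radius $2D_k(A)$ at $A$ can be computed deterministically in the corresponding time.*

*Proof* The ordering procedure reads only the core distances and the sets $\mathcal N(A,2D_k(A))$. It performs $O(1)$ heap operations per member of these sets. □

Random projection and sampling, both used in the standard way, improve the dependence of Theorem 8 on $d$ and $k$.

**Theorem 10** *Fix $a\ge1$. Let $0<\delta\le1$ and $k^+=\lceil(1+\delta)k\rceil<N$. A randomized algorithm with running time $O(\delta^{-2}N(d\log N+\log^{O(1)}N))$ returns whp a value in $[D_k(A),D_{k^+}(A)]$ for every $A$ that satisfies (1) with $g(t)=e^{at^2}$ and $k^+$ in place of $k$.*

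*Proof* In time $O(dN\log N)$, project to dimension $O(\log N)$ so that whp all new distances $D'$ satisfy $D\le D'\le2D$ [19].

We first describe an exact procedure for any rank $k'$ and any subset of $n$ points. A point with growth $e^{at^2}$ has growth $e^{4at^2}$ after the projection. Theorem 8 finds its projected ball of radius $2D'_{k'}(A)$. This ball contains $\mathcal N(A,D_{k'}(A))$ and has at most $k'e^{16a}$ points. We compute the true distances to all returned sets of at most this size. This gives the exact neighbors in time $O(k'n(d+\log^{O(1)}N))$.

Let $\kappa=C\delta^{-2}\log N$ for a large constant $C$. If $k\le\kappa$, we run this procedure with $k'=k^+$.

Otherwise, color the points independently and uniformly with $\chi=\lfloor k/\kappa\rfloor$ colors. Put $k'=\lceil(1+\delta/2)k/\chi\rceil=O(\kappa)$. Order the other points by their distance from $A$. By Chernoff bounds, whp for all $A$, the number of points with the color of $A$ is:

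- less than $k'$ among the first $k$;
- at least $k'$ among the first $k^+$;
- at most $2j/\chi$ among the first $j$, for every $j\ge k$.

So the $k'$-th neighbor distance of $A$ within its color class lies in $[D_k(A),D_{k^+}(A)]$. Within $t$ times that distance, the class has at most $1+2k^+e^{at^2}/\chi\le k'e^{(a+2)t^2}$ points. It remains to run the exact procedure, with $a+2$, on every class with more than $k'$ points. □

### 7.2 The Growth Condition

With $r=D_{c_mk}(A)$ and constants $f_d>1$ and $c_s>0$, the condition of [25] reads

$$|\mathcal N(A,f^{3/2+c_s}f_dr)|\le2^{\sqrt f}\,|\mathcal N(A,f_dr)|\qquad(f=1,2,\dots). \tag{6}$$

We read it with the normalization $|\mathcal N(A,f_dr)|=O(k)$. Taking $f=\lceil t^{2/3}\rceil$ then gives (1) with $g(t)=O(2^{t^{1/3}})$, for every rank between $k$ and $c_mk$.

This normalization is not stated in [25], but some bound of this kind is needed. Condition (6) alone holds whenever all distances are within a factor $f_d$ of each other. A variant of a standard reduction (see [4]) shows that a near-linear algorithm for such inputs would solve Orthogonal Vectors in near-linear time.

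**Theorem 11** *Fix $f_d>1$ and positive integers $k,C$. From two sets of $n$ vectors in $\{0,1\}^m$, a near-linear-time randomized reduction builds $N=O(n)$ points in dimension $O(m+\log n)$ with the following properties whp. All distances between distinct points are within a factor $f_d$ of each other. Any estimates in $[D_k(A),D_{Ck}(A)]$ reveal whether a vector of the first set is orthogonal to one of the second.*

The proof is in the appendix.

The exponent 2 in Theorem 8 also meets a barrier. Take $N/2$ pairs at distance 1, with all other distances above $c=(\ln N)^{1/\alpha}$. For $k=1$, every point has growth $e^{t^\alpha}$. If Theorem 8 held for some $\alpha>2$, it would find these pairs in time $d^{O(1)}N^{1+o(1/c^2)}$. We know of no such algorithm, even a randomized one, and $1/c^2$ is the optimal exponent of data-independent LSH for fixed $c$ [23]. This is evidence of optimality, not a lower bound.

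## 8 Conclusion

Core distances can be computed exactly and deterministically under much weaker growth conditions than that of SOPTICS. The time is near-linear in $N$ up to Gaussian growth, and almost linear in $dN$ for any growth.

The results are theoretical. The constants and the exponents of the logarithms are large, and both deterministic bounds exceed $dN\log^2N$. We give no guarantee for reachability distances between clusters that are many core distances apart. We leave open whether the factor $d^{2+\varepsilon}$ in Theorem 8 can be reduced to $d$.

## 9 Appendix

**Proof of Theorem 2:** We use the extractors of [13]. For all $h\le n$ there is a polynomial-time map $\mathrm{Ext}$ that takes an $n$-bit input and an $O(\log n)$-bit seed, and outputs at least $2h/3$ bits. If no input has probability above $2^{-h}$ and the seed is uniform and independent, the output is within total variation distance $1/8$ of uniform.

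*One reduction step.* Pad $d$ to a power of two, $d=2^\nu$, and suppose that $d$ exceeds a large constant. Let $\|v\|=1$, let $H$ be the orthogonal Hadamard matrix, and put $z=(v,Hv)/\sqrt2$.

The rows of the identity matrix and of $H$ are unit vectors whose mutual inner products have absolute value at most $1/\sqrt d$. Any set of at most $\sqrt d/2$ of them has a Gram matrix of norm at most $3/2$. So the coordinates with $z_x^2>2/\sqrt d$ carry at most $3/4$ of $\|z\|^2=1$. The distribution $z_x^2$, conditioned on the other coordinates, has no probability above $8/\sqrt d$.

Apply $\mathrm{Ext}$ to the coordinate index, and keep $\lceil\nu/4\rceil$ output bits. There are $Y=2^{\lceil\nu/4\rceil}$ outputs and $\Sigma=\nu^{O(1)}$ seeds. For each output $y$ form a *block*, with one entry $z_x\sqrt{Y/\Sigma}$ for each pair of an index $x$ and a seed that is mapped to $y$.

The squared norms of the blocks have average 1. Block $y$ has squared norm at least $Y/4$ times the probability of $y$ under the conditioned distribution. This probability is at least $1/(2Y)$ for at least $3/4$ of the outputs.

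At most $1/4$ of the blocks have more than $d'=8d\Sigma/Y$ entries, and which ones they are does not depend on $v$. Replace them by zero, and pad all blocks to length $d'\le d^{4/5}$. The resulting map is linear and takes time $d\log^{O(1)}d$. The average squared norm of its blocks is at most 1, and at least half of them have squared norm at least $1/8$.

*Iteration.* Repeat this step on all blocks until their length $e$ is $O(d^{\varepsilon/4})$. The number of steps is bounded in terms of $\varepsilon$, and the total length is $d\log^{O(1)}d$.

Take the inner product of each block $\xi$ with each of $O(e^2)$ four-wise independent sign vectors, given by a dual BCH code. These products have second moment $\|\xi\|^2$ and fourth moment at most $3\|\xi\|^4$. By the Paley–Zygmund inequality, at least $3/16$ of them have absolute value at least $\|\xi\|/2$.

We obtain forms $u'_i$, computable in time $O(d^{1+\varepsilon})$, that satisfy (i). At least a fraction $\beta=\beta(\varepsilon)>0$ of them satisfy $|u'_i(v)|\ge\beta$. Their number is a power of two, and we make it a power of four by duplication.

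*Amplification.* Take a $\sqrt{\beta/8}$-expander $\pi_1,\dots,\pi_\Delta$ on these forms. For every $i$ and every $\omega\in\{1,\dots,8\}^\Delta$ put

$$u_{i,\omega}=\frac1{8\Delta}\sum_{j=1}^\Delta\omega_j\,u'_{\pi_j(i)}.$$

This multiplies the number of forms by a constant power of four, and (i) is preserved by convexity. By (2), for at least $7/8$ of the indices $i$, some $j$ has $|u'_{\pi_j(i)}(v)|\ge\beta$. Given the other coefficients, at most one value of $\omega_j$ then makes the absolute value of the sum less than $\beta/2$. Hence (ii) holds with $\gamma=\beta/(16\Delta)$. □

**Proof of Theorem 3:** We work on the torus $\mathbb Z_L^m$ with $L=4w$. An *edge* is a pair of distinct points that differ by an integer vector $z$ with $\|z\|\le4\sqrt m$.

*Shapes.* On $\mathbb Z_L$ let $\phi(x)=\max(0,w-|x|)$, where $|x|$ is the distance to 0. Then $\|\phi\|^2\ge2w^3/3$, and $\|\phi-\phi(\cdot+s)\|^2\le2ws^2$ by the triangle inequality. The normalized inner product of $\phi$ and its shift by $s$ thus lies in $[0,1]$ and is at least $1-3s^2/(2w^2)$.

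Put $\psi(x)=\prod_l\phi(x_l)$ and $Z=\|\psi\|^2$. Multiplying the inner products gives

$$\|\psi-\psi(\cdot+z)\|^2\le3Z\|z\|^2/w^2.$$

For each center $o$ and each integer $1\le h\le w^{2m}$, define the *shape* $\{x:\psi(x-o)^2\ge h\}$. Every point lies in exactly $Z$ shapes. By the Cauchy–Schwarz inequality, the number of shapes containing exactly one end of an edge $\{x,y\}$ is

$$\sum_o\left|\psi(x-o)^2-\psi(y-o)^2\right|\le2\sqrt3\,Z\,\frac{4\sqrt m}{w}\le\frac Z{32}.$$

*One partition.* Give the edges positive weights, and consider the edges with both ends unassigned. By averaging, some shape touches a positive weight of them and cuts at most $1/32$ of the weight it touches. Make its unassigned points a cell, and repeat. When no such edge remains, make each unassigned point a cell with itself as center. Each edge is charged once, so the partition cuts at most $1/32$ of the total weight.

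*Many partitions.* Start with unit weights and build $T$ partitions in turn. After each one, double the weights of the edges it cuts. An edge that is cut $s$ times satisfies $2^s\le L^{2m}(33/32)^T$. Hence

$$s\le T/16+T\log(33/32)<T/8.$$

Exhaustive search over the shapes takes time $T^{O(1)}m^{O(m)}$ in total. For every partition and every point of the torus, we store its cell and the center of that cell.

*Lifting.* The tile of $x\in\mathbb Z^m$ is named by the cell of $x\bmod L$, together with the unique lift $\tilde o$ of its center with $\|x-\tilde o\|_\infty<w$. This gives (i) and (iii). If $\|x-y\|\le4\sqrt m$ and the two points have the same cell, their lifts differ by less than $3w<L$ in each coordinate. The lifts are therefore equal, which gives (ii). □

**Proof of Theorem 11:** In a vector $x$ of the first set, replace 0 by 001 and 1 by 111. In a vector $y$ of the second set, replace 0 by 011 and 1 by 000. The squared distance between the results is $m+2\langle x,y\rangle$. Make $Ck$ copies of each $y$.

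For a small constant $\eta$, give every point its own random unit vector $z$ in dimension $O(\log n)$. Whp all their mutual inner products have absolute value at most $\eta$. With $R^2=3m/\eta$, append $(Rz,0)$ to the points of the first kind and $(0,R\sqrt{1-4\eta}\,z)$ to those of the second. All squared distances are now $(2\pm O(\eta))R^2$, which proves the first property.

Two points of the first kind have squared distance at least $(2-2\eta)R^2$. Points of different kinds have squared distance

$$(2-4\eta)R^2+m+2\langle x,y\rangle\le(2-3\eta)R^2.$$

For the point $A$ representing $x$, it follows that

$$D_k(A)^2=D_{Ck}(A)^2=(2-4\eta)R^2+m+2\min_y\langle x,y\rangle.$$

This value shows whether $x$ has an orthogonal partner. □
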